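\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname*{med}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\Padd}{\mathcal P_{\mathrm{add}}}

\title{Outliers at Random Times:\\ Minimax Estimation of the Hurst Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
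\maketitle

\begin{abstract}
A fractional Brownian motion (fBm) with unknown Hurst exponent $H$ and unknown scale is observed at $N$ times. Each observation is replaced, independently with probability $\eps$, by an arbitrary value that may depend on the whole path. For $\eps$ bounded away from $1/2$, we prove that the minimax root mean squared error for $H$ has exact order
$N^{-1/2}(1+\eps\sqrt N)^{1/(2H+1)}$.
In contrast with independent data, a fixed proportion of outliers therefore forces no asymptotic bias: the error is of order $N^{-H/(2H+1)}$. The rate is attained by cleaning the path with a pyramid of medians and calibrating its energies at two scales. The lower bound rests on a coupling that keeps two fBms with different exponents uniformly close.

For additive outliers independent of the path, the optimal rate at fixed $\eps$ improves to $N^{-2H/(4H+1)}$, up to a logarithmic factor. One estimator attains both rates within a factor $\sqrt{\log N}$ without knowing $\eps$, and on clean data it equals the maximum likelihood estimator with probability tending to one. The rate $N^{-H/(2H+1)}$ also holds for ARFIMA increments with an unknown heavy-tailed innovation law.
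\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

The Hurst exponent of fractional Brownian motion (fBm) can be estimated from $N$ clean observations with error of order $N^{-1/2}$. Exact likelihood achieves this \citep{Dahlhaus1989,Lieberman2012}, and so do quadratic variations of second differences \citep{IstasLang1997}. These methods, like wavelet logscale regression \citep{AbryVeitch1998}, are built on squares, and one gross error can ruin them.

The usual protection is to estimate the variance at each scale robustly, through quantiles, trimmed means or other robust scale functionals \citep{Coeurjolly2008,AchardCoeurjolly2010,Kouamo2013}. \citet{LEAF2026} recently proposed the LEAF ordinate, a floored logarithmic average, and calibrated it against its finite-sample mean under fBm. They derive its influence function and test it on paths with outliers inserted at independent random times. Their experiments show three costs. The error of every ordinate they study grows with the contamination rate at moderate and large $H$. On clean paths the exact likelihood has a mean squared error several times smaller. The ordinates that best resist outliers also become biased when the increments are heavy-tailed. This paper asks which of these costs are unavoidable.

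For independent data the first cost cannot be avoided. In the model of \citet{Huber1964}, a regular parameter cannot be estimated with error smaller than order $N^{-1/2}+\eps$, however large the sample \citep{ChenGaoRen2018}. The corresponding model for time series is the replacement model of \citet{MartinYohai1986}. Its version with random times and unrestricted values was studied for filtering with known dynamics by \citet{ChenKoehler2022}. For fBm, the closest minimax results that we know are those of \citet{GloterHoffmann2007} and \citet{Szymanski2022}. They concern centered measurement noise, which can be averaged away. Outliers need not be centered, may have no moments, and may follow the path.

We show that the barrier $\eps$ disappears for fBm. Over a lag $L$ the path moves by about $L^H$, whereas an outlier can be pulled back to within a few increments of the path by comparison with its neighbors. After such cleaning, the outliers change the energy at lag $L$ by a relative amount $\eps L^{-H}$. A robust summary of the coefficients at that scale misses this gain, because a coefficient can move by its own standard deviation without looking unusual. Balancing $\eps L^{-H}$ against the sampling error $\sqrt{L/N}$ gives
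\begin{equation}\label{eq:rate}
r_N(H,\eps)=N^{-1/2}\bigl(1+\eps\sqrt N\bigr)^{1/(2H+1)} .
\end{equation}

Cleaning a series before estimating its spectrum is an old idea \citep{Kleiner1979}. Our cleaner is related to the smoother--cleaner wavelets of \citet{Bruce1994} and the median pyramids of \citet{DonohoYu2000}. It uses the repeated median of \citet{Siegel1982} as a filter, as do \citet{Davies2004}. We remove its effect on clean data by mean calibration, following \citet{LEAF2026} and the principle of indirect inference \citep{Gourieroux1993}.

\subsection{Contributions}

The first and main contribution is that \eqref{eq:rate} is the minimax rate, with no logarithmic gap, for every $H\in(0,1)$ and uniformly over $0\le\eps\le\eps_0<1/2$ (Theorems~\ref{thm:upper} and~\ref{thm:minimax}). The parametric rate survives exactly when $\eps=O(N^{-1/2})$. Polynomial accuracy survives for every $\eps<1/2$, and at $\eps=1/2$ the exponent is not identifiable.

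The second contribution shows how the rate depends on the way the outlying values are generated (Theorem~\ref{thm:add} and Proposition~\ref{prop:iid}). Table~\ref{tab:rates} gives the three regimes.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Outliers at independent random times & Minimax rate\\
\midrule
Additive, i.i.d.\ with unknown law & $N^{-1/2}$\\
Additive, independent of the path & $N^{-2H/(4H+1)}$, up to a logarithmic factor\\
Arbitrary & $N^{-H/(2H+1)}$\\
\bottomrule
\end{tabular}
\caption{Rates for a fixed contamination probability $\eps\in(0,1/2)$.}
\label{tab:rates}
\end{table}

The third contribution concerns the other two costs. An estimator that does not know $\eps$ can be rate-optimal within a factor $\sqrt{\log N}$ and still coincide with the exact maximum likelihood estimator (MLE) on clean data (Theorem~\ref{thm:adapt}). Moreover, the estimator of Theorem~\ref{thm:upper} keeps its rate at fixed $\eps$ for non-Gaussian linear processes with slightly more than two moments, although it is calibrated under fBm (Theorem~\ref{thm:linear}). This provides the joint protection against outliers and heavy tails that \citet{LEAF2026} raise as an open direction.

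Section~\ref{sec:setup} defines the model and the cleaned path, whose properties are given in Section~\ref{sec:clean}. Section~\ref{sec:cal} constructs the estimator and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:robust} contains the second and third contributions, and Section~\ref{sec:disc} discusses limitations. Longer proofs are collected in the Appendix.

%======================================================================
\section{Setting and the cleaned path}
\label{sec:setup}
%======================================================================

This section describes the two contamination classes and the transform on which our estimators are based.

\subsection{Contaminated fractional Brownian motion}

Let $\theta=(H,\sigma)$ belong to a compact rectangle $\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)$ with nonempty interior. Let $(X_t)_{t\in\mathbb Z}$ be fBm with $X_0=0$ and $\E(X_t-X_s)^2=\sigma^2|t-s|^{2H}$. We say that a sequence has spectrum $f$ if
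$$
\Var\sum_ta_tX_t=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl|\sum_ta_te^{it\lambda}\Bigr|^2f(\lambda)\,d\lambda
$$
for all finitely supported $a$ with $\sum_t a_t=0$. The spectrum of fBm is
$$
f_\theta(\lambda)=\gamma_\theta\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H-1}\asymp|\lambda|^{-2H-1},
\qquad \gamma_\theta=\sigma^2\Gamma(2H+1)\sin\pi H .
$$
The second difference at lag $l$ and its variance are
$$
D_lX_t=X_{t+l}-2X_t+X_{t-l},\qquad s_l^2(\theta)=\sigma^2(4-4^H)\,l^{2H}.
$$

\begin{definition}[Contamination classes]
Let $(A_t)_{t\in\mathbb Z}$ be i.i.d.\ Bernoulli$(\eps)$ and independent of $X$. Time $t$ is \emph{flagged} if $A_t=1$. The class $\cP(\theta,\eps)$ contains the laws of all vectors $Y=(Y_1,\dots,Y_N)$ that satisfy $Y_t=X_t$ at every unflagged time. The subclass $\Padd(\theta,\eps)$ contains the laws of $Y_t=X_t+A_to_t$, where $o$ is any random vector independent of $(X,A)$.
\end{definition}

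Only $Y$ is observed. Throughout, $0\le\eps\le\eps_0$ for a fixed $\eps_0<1/2$, $N$ is large, and $\|\cdot\|_p$ is the $L^p$ norm. Unless stated otherwise, the constants $C,c>0$ depend only on $\Theta$, $\eps_0$ and $p$.

\subsection{The median pyramid}

For $j\ge1$ let $I_j=\{-2^j,\dots,2^j\}$. The repeated median slope and level of a sequence $y$ on the window $t+I_j$ are
$$
b_{j,t}=\med_{i\in I_j}\ \med_{i'\in I_j\setminus\{i\}}\frac{y_{t+i}-y_{t+i'}}{i-i'},
\qquad
m_{j,t}=\med_{i\in I_j}\,(y_{t+i}-i\,b_{j,t}).
$$
The median of an even number of values is the midpoint of the two central ones. We set $m_{0,t}=y_t$. Let $\clip_\kappa$ be the projection onto $[-\kappa,\kappa]$ and $\soft_\kappa(x)=x-\clip_\kappa(x)$.

\begin{definition}[Cleaned path and energies]
Let $K=\lceil2\log_2\log N\rceil$ and $\kappa_j=2^{j^2}$. For $2^K<t\le N-2^K$ define
$$
T_t(y)=m_{K,t}+\sum_{j=0}^{K-1}\clip_{\kappa_j}(m_{j,t}-m_{j+1,t}).
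$$
For a scale $L\le N/16$, let $\mathcal T=\{t:2^K+2L<t\le N-2^K-2L\}$ and $n=|\mathcal T|\ge N/2$. The cleaned energies are
$$
\widehat E_l(y)=\frac1n\sum_{t\in\mathcal T}\{D_lT_t(y)\}^2,\qquad l\in\{L,2L\}.
$$
\end{definition}

If nothing is clipped, the sum telescopes and $T_t(y)=y_t$. Adding an affine function to $y$ adds the same function to $T(y)$. Hence $T_t(y)-y_t$ depends only on second differences, which have short memory for all $H<1$. This is why no special treatment is needed for $H\ge3/4$. Direct evaluation of $T$ takes $O(N\log^4N)$ operations.

%======================================================================
\section{Properties of the cleaned path}
\label{sec:clean}
%======================================================================

We first bound the cleaning error at one time by quantities that do not involve the outlying values. We then deduce moment bounds for the energies.

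\subsection{Pathwise control}

Let $\omega_{j,t}$ be the largest absolute increment of $X$ within $t+I_j$. Call a level $j\ge1$ \emph{rough} at $t$ if $2^{j+2}\omega_{j,t}\ge\kappa_{j-1}$. Call it \emph{flooded} at $t$ if $t+I_j$ contains at least $2^j$ flagged times, and denote this event by $F_{j,t}$. With $k=2^j$, Hoeffding's inequality and the Gaussian tail bound give
\begin{equation}\label{eq:tails}
\begin{gathered}
P(F_{j,t})\le(2k+1)\,\eps\,P\{\mathrm{Bin}(2k,\eps_0)\ge k-1\}\le C\eps e^{-c2^j},\\
P(j\text{ is rough at }t)\le Ce^{-c2^j}.
\end{gathered}
\end{equation}
Let $j_t^X$ and $j_t^A$ be the largest rough and the largest flooded level at $t$, or zero if there is none. Put
$$
G_j=16^j\kappa_j,\qquad U_t=G_{j_t^X},\qquad V_t=G_{j_t^A}.
$$
The variable $U_t$ depends only on $X$, and $V_t$ only on $A$. By \eqref{eq:tails}, both have bounded moments of every order. Let $d_t$ be the distance from $t$ to the nearest flagged time. Let $\Omega$ be the event that level $K$ is flooded at no $t\in\{1,\dots,N\}$. Since $2^K\ge\log^2N$, the probability of $\Omega^c$ decreases faster than any power of $N$.

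\begin{lemma}[Cleaning error]\label{lem:path}
On $\Omega$, whatever the outlying values,
\begin{itemize}
\item[(i)] $|T_t(Y)-X_t|\le3U_tV_t$;
\item[(ii)] $|T_t(Y)-T_t(X)|\le CU_tV_t(1+d_t)^{-2}$;
\item[(iii)] for fixed $(A,o)$, the residual $R_t=T_t(X+Ao)-X_t$ is a Lipschitz function of the second differences $\eta_s=D_1X_s$, and near any given path its variation satisfies
$$
|\Delta R_t|\le CU_tV_t\sum_s(1+|s-t|)^{-2}|\Delta\eta_s| .
$$
\end{itemize}
\end{lemma}

\begin{proof}
Suppose level $j$ is not flooded. For an unflagged $t+i$, at most $2^j-1$ of the $2^{j+1}$ slopes in the inner median are affected by outliers, so that median is at most $\omega_{j,t}$ in absolute value. Unflagged times form a majority of the window. Thus $|b_{j,t}|\le\omega_{j,t}$ and
\begin{equation}\label{eq:median}
|m_{j,t}(Y)-X_t|\le2^{j+1}\omega_{j,t}.
\end{equation}
If level $j$ is also not rough, the right side is less than $\kappa_{j-1}/2$.

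Let $j_0=\max(j_t^X,j_t^A)$ and $j_1=\min(j_0+1,K)$. No difference with index $j\ge j_1$ is clipped, so
\begin{equation}\label{eq:reduced}
T_t(Y)=m_{j_1,t}+\sum_{j<j_1}\clip_{\kappa_j}(m_{j,t}-m_{j+1,t}).
\end{equation}
On $\Omega$ level $j_1$ is not flooded, and hence $|m_{j_1,t}-X_t|\le2^{j_0+2}\omega_{j_0+1,t}<\kappa_{j_0}/2$. The sum in \eqref{eq:reduced} is at most $2\kappa_{j_0}$ in absolute value. This gives $|T_t(Y)-X_t|\le3\kappa_{j_0}$ and proves (i).

The same formula and bound hold with $X$ in place of $Y$. The two values agree unless $d_t\le2^{j_0+1}$, in which case $1\le9\cdot4^{j_0}(1+d_t)^{-2}$. This proves (ii).

Medians and clipping are Lipschitz, and so is $R_t$. Not being rough is an open condition, so \eqref{eq:reduced} holds with the same $j_1$ near the given path. Its right side has Lipschitz constant $C2^{j_1}$ for the supremum norm on $t+I_{j_1}$. Up to an affine function, a change $\Delta\eta$ moves $X$ on that window by at most $2^{j_1}\sum_{|s-t|<2^{j_1}}|\Delta\eta_s|$. Part (iii) follows.
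\end{proof}

\subsection{Energies under contamination}

Define the calibration function $\mu_l(\theta)=\E_\theta\{D_lT_t(X)\}^2$. It is computed under clean fBm and does not depend on $t$.

\begin{proposition}[Stability of the energies]\label{prop:energy}
Let $p\ge2$, $L\le N/16$ and $l\in\{L,2L\}$. Then $|\mu_l(\theta)-s_l^2(\theta)|\le C$, and
$$
L^{-2H}\bigl\|\one_\Omega\{\widehat E_l(Y)-\mu_l(\theta)\}\bigr\|_p\le
\begin{cases}
C\bigl(\sqrt{L/N}+\eps L^{-H}\bigr)&\text{on }\cP(\theta,\eps),\\[2pt]
C\bigl(\sqrt{L/N}+L^{-2H}\bigr)&\text{on }\Padd(\theta,\eps).
\end{cases}
$$
\end{proposition}

The two cases differ in the cross term between the path and the cleaning error. Arbitrary outliers can be aligned with $D_lX_t$, which is of size $L^H$. Outliers independent of the path cannot.

%======================================================================
\section{Calibrated estimation}
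\label{sec:cal}
%======================================================================

We estimate $\theta$ by matching the two cleaned energies with their means. The next lemma shows that this determines $H$ stably and globally.

\begin{lemma}[Identification]\label{lem:ident}
There is a constant $L_0\ge2$ such that, for $L\ge L_0$, the functions $\mu_L,\mu_{2L}$ are positive and continuous on $\Theta$ and
$$
|H-H'|\le C\max_{l\in\{L,2L\}}|\log\mu_l(\theta)-\log\mu_l(\theta')|,\qquad\theta,\theta'\in\Theta .
$$
\end{lemma}

\begin{definition}[Calibrated estimator]
For $L_0\le L\le N/16$, let $\widehat H_L$ be the first coordinate of a minimizer over $\Theta$ of
$\max_{l\in\{L,2L\}}|\log\widehat E_l(Y)-\log\mu_l(\theta)|$.
If an energy vanishes, let $\widehat H_L=H_-$.
\end{definition}

For every $\theta\in\Theta$ and any data,
\begin{equation}\label{eq:invert}
|\widehat H_L-H|\le C\max_{l\in\{L,2L\}}\bigl|\widehat E_l(Y)/\mu_l(\theta)-1\bigr| .
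\end{equation}
When the maximum is at most $1/2$, this follows from Lemma~\ref{lem:ident} and the triangle inequality. Otherwise it follows from $|\widehat H_L-H|\le1$. Proposition~\ref{prop:energy} and the bound on $P(\Omega^c)$ now give, for every $p\ge2$,
\begin{equation}\label{eq:fixed}
\|\widehat H_L-H\|_p\le
\begin{cases}
C\bigl(\sqrt{L/N}+\eps L^{-H}\bigr)&\text{on }\cP(\theta,\eps),\\[2pt]
C\bigl(\sqrt{L/N}+L^{-2H}\bigr)&\text{on }\Padd(\theta,\eps).
\end{cases}
\end{equation}

The best scale depends on $H$, so we use a pilot. Let $L(h)$ be the smallest power of two not less than $\max\{L_0,(1+\eps\sqrt N)^{2/(2h+1)}\}$, and set
$$
\widetilde H=\widehat H_{L(H_-)},\qquad\widehat H=\widehat H_{L(\widetilde H)} .
$$

\begin{theorem}[Upper bound]\label{thm:upper}
For all $\theta\in\Theta$, all $\eps\le\eps_0$ and all laws in $\cP(\theta,\eps)$,
$$
\|\widehat H-H\|_2\le C\,r_N(H,\eps).
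$$
\end{theorem}

\begin{proof}
All scales $L(h)$ with $h\ge H_-$ are at most $CN^{1/(2H_-+1)}\le N/16$. By \eqref{eq:fixed},
$$
\|\widetilde H-H\|_p\le Cr_N(H_-,\eps)\le CN^{-H_-/(2H_-+1)} .
$$
Markov's inequality with a large $p$ gives $P(|\widetilde H-H|>1/\log N)\le C/N$. This event contributes at most $C/N$ to the mean squared error. Outside it, $L(\widetilde H)$ is one of a bounded number of deterministic powers of two, each within a constant factor of $L(H)$. For each of them \eqref{eq:fixed} is at most $Cr_N(H,\eps)$.
\end{proof}

\begin{remark}[Role of calibration]
Since $\mu_l/s_l^2=1+O(l^{-2H})$, for fixed $\eps>0$ the plain slope $\frac12\log_2(\widehat E_{2L}/\widehat E_L)$, projected onto $[H_-,H_+]$, attains the same rate. Calibration matters when $\eps$ is small. The chosen scale is then fine, and the effect of clipping on the clean observations is no longer negligible.
\end{remark}

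%======================================================================
\section{Lower bounds and the minimax rate}
\label{sec:lower}
%======================================================================

This section shows that Theorem~\ref{thm:upper} cannot be improved. The spectrum of sampled fBm is bounded away from zero, so the path contains a white noise component. Within that component, outliers can conceal any displacement of the path of size $c\eps$. We therefore look for two fBms that stay uniformly within $c\eps$ of each other. In the lower bounds, constants may depend on the base point $\theta_0$.

\subsection{A uniform coupling of two fractional Brownian motions}

Fix an interior point $\theta_0=(H,\sigma)$ of $\Theta$ and a number $b>0$. Let
$$
L=2^J\le N^{1-b},\qquad0<\delta\le\sqrt{L/N}.
$$
Define $\theta_1$ by $H_1=H+\delta$ and $\gamma_{\theta_1}=\gamma_{\theta_0}L^{-2\delta}$. Since $\delta\log(2L)\to0$, we have $\theta_1\to\theta_0$. The spectra $f_0=f_{\theta_0}$ and $f_1=f_{\theta_1}$ are the endpoints of the family
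\begin{equation}\label{eq:fu}
f_u(\lambda)=\gamma_{\theta_0}\sum_k|\lambda+2\pi k|^{-2H-1}\bigl(L|\lambda+2\pi k|\bigr)^{-2u\delta},\qquad0\le u\le1 .
\end{equation}
In particular $f_1\le f_0$ for $|\lambda|\ge1/L$. With $\tau^2=\gamma_{\theta_0}\pi^{-3}/4$, the term $k=0$ shows that $f_u\ge2\tau^2$ for large $N$.

Choose smooth, even, $2\pi$-periodic functions $\chi_j$, $j\ge0$, with $\sum_j\chi_j^2=1$ on $0<|\lambda|\le\pi$. We require that $\chi_j$ be supported in $2^{-j}\le|\lambda|\le\pi2^{-j}$ and that $|\chi_j^{(r)}|\le C2^{jr}$ for $r\le2$. Put
$$
\chi^2=\sum_{j\le J}\chi_j^2,\qquad f_*=f_0+\chi^2(f_1-f_0).
$$
Then $f_*=f_0$ for $|\lambda|<1/L$ and $f_*=f_1$ for $|\lambda|\ge2/L$. Let $P_0,P_1,P_*$ be the laws of $(X_1,\dots,X_N)$ for centered Gaussian sequences with $X_0=0$ and these three spectra. Write $\TV$ for total variation distance.

\begin{proposition}[Uniform coupling]\label{prop:couple}
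The following hold for large $N$.
\begin{itemize}
\item[(i)] $\TV(P_*,P_1)\le C\delta\sqrt{N/L}$. If $L=1$, then also $\TV(P_0,P_1)\le C\delta\sqrt N$.
\item[(ii)] There are random vectors $Z,Z'\in\mathbb R^N$ such that, for $W\sim N(0,\tau^2I_N)$ independent of $(Z,Z')$, the vector $Z+W$ has law $P_0$, the law of $Z'+W$ is within $C\delta\sqrt{N/L}$ of $P_*$ in total variation, and
$$
P\Bigl(\max_t|Z_t-Z'_t|>C\delta L^H\Bigr)\le CL/N .
$$
\end{itemize}
\end{proposition}

Adjusting the scale of the alternative and separating low from high frequencies follows \citet{GloterHoffmann2007}. Our expansion of the high frequencies is a frame analogue of that of \citet{MeyerSellanTaqqu1999}. The additional step is to make the displacement bounded. Driving both paths by the same noise would give a Gaussian displacement and lose a factor $\sqrt{\log N}$. We instead clip the driving coefficients, at thresholds that grow toward fine scales, and bound the relative entropy that the clipping costs.

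\subsection{The minimax rate}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\Theta'\subset\Theta$ have nonempty interior. There are constants $c,C>0$ such that, for all large $N$ and all $\eps\in[0,\eps_0]$,
$$
c\le\inf_{\check H}\ \sup_{\theta\in\Theta'}\ \sup_{\cP(\theta,\eps)}\frac{\|\check H-H\|_2}{r_N(H,\eps)}\le C ,
$$
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound take $\theta_0$ in the interior of $\Theta'$. It suffices to find $\delta\ge cr_N(H,\eps)$ and laws in $\cP(\theta_0,\eps)$ and $\cP(\theta_1,\eps)$ at total variation distance at most $1/2$. Every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of them, and $r_N(H_1,\eps)\le r_N(H,\eps)$.

If $\eps\sqrt N<1$, take $L=1$, $\delta=c_0N^{-1/2}$ with $c_0$ small, and the two clean laws. Proposition~\ref{prop:couple}(i) applies.

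Otherwise let $L$ be the smallest power of two not less than $(1+\eps\sqrt N)^{2/(2H+1)}$, and let $\delta=c_0\sqrt{L/N}$. Then $\delta L^H\le Cc_0\eps$. For small $c_0$, Proposition~\ref{prop:couple} shows that the law of $Z'+W$ is within $1/4$ of $P_1$, and that the event $\mathcal E=\{\max_t|Z_t-Z_t'|\le\eps\tau\}$ has probability at least $3/4$.

Condition on $(Z,Z')$ in $\mathcal E$. The densities $p_t,p_t'$ of $N(Z_t,\tau^2)$ and $N(Z'_t,\tau^2)$ are at total variation distance $\Delta_t\le\eps$. As in the classical two-point argument \citep{Huber1964,ChenGaoRen2018}, consider the probability density
$$
\bar p_t=(1-\eps)\max(p_t,p_t')+\{1-(1-\eps)(1+\Delta_t)\}\,p_t .
$$
It dominates both $(1-\eps)p_t$ and $(1-\eps)p_t'$. Replace the flagged coordinates of $Z+W$ by independent draws from $\{\bar p_t-(1-\eps)p_t\}/\eps$. Treat $Z'+W$ in the same way with $p_t'$ in place of $p_t$. Both outputs have conditional density $\prod_t\bar p_t$. Outside $\mathcal E$ make no replacement. The two output laws are then within $1/4$ of each other, and the first belongs to $\cP(\theta_0,\eps)$.

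The second mechanism defines a Markov kernel from the path and the flags to the output, and this kernel preserves unflagged coordinates. Applying it to a path with law $P_1$ gives a member of $\cP(\theta_1,\eps)$, and changes the output law by at most $1/4$.
\end{proof}

\begin{remark}[Breakdown]
The restriction $\eps<1/2$ is necessary. At $\eps=1/2$, fill the flagged times with the values of an independent fBm having another exponent. The resulting law is symmetric in the two processes, so $H$ is not identifiable.
\end{remark}

%======================================================================
\section{Additive outliers, adaptation and non-Gaussianity}
\label{sec:robust}
%======================================================================

This section varies the assumptions in three ways. We restrict the outlying values, remove the knowledge of $\eps$, and leave the Gaussian model.

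\subsection{Additive outliers}

\begin{theorem}[Outliers independent of the path]\label{thm:add}
Fix $\eps\in(0,\eps_0]$, and let $\Theta'\subset\Theta$ have nonempty interior. There are $c,C>0$ such that, for large $N$,
$$
\frac{c}{\log^2N}\le\inf_{\check H}\ \sup_{\theta\in\Theta'}\ \sup_{\Padd(\theta,\eps)}N^{2H/(4H+1)}\,\|\check H-H\|_2\le C .
$$
\end{theorem}

Thus the parametric rate is lost even if the outliers have no access to the path. In the lower bound their distribution drifts over time and imitates an independent Gaussian component. Without such drift nothing is lost in rate.

\begin{proposition}[Identically distributed outliers]\label{prop:iid}
Over the laws in $\Padd(\theta,\eps)$ for which the $o_t$ are i.i.d., the minimax root mean squared error is of order $N^{-1/2}$.
\end{proposition}

\begin{proof}
The lower bound holds already for clean data. The characteristic function $\varphi$ of $A_to_t$ satisfies $|\varphi|\ge1-2\eps_0$, and
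$$
\psi_l=\bigl|\E e^{iD_lY_t}\bigr|=e^{-s_l^2/2}\,|\varphi(1)|^2|\varphi(2)|,
\qquad
4^H=\frac{\log(\psi_2/\psi_4)}{\log(\psi_1/\psi_2)} .
$$
For $l\le4$ and lags $k>8$, the autocovariance of $e^{iD_lY_t}$ is bounded by $C|\Cov(D_lX_0,D_lX_k)|\le Ck^{2H-4}$, which is summable. The empirical versions of $\psi_1,\psi_2,\psi_4$ therefore have mean squared error $O(1/N)$. The displayed formula for $H$ is uniformly Lipschitz near the true values. Substituting and projecting onto $[H_-,H_+]$ gives the upper bound.
\end{proof}

\subsection{Unknown contamination and efficiency on clean data}

We select the scale by the method of \citet{Lepski1990} and include the MLE as the finest candidate. Let $\mathcal L$ consist of $1$ and the powers of two in $[L_0,N/16]$. Let $\widehat H_1$ be the exact Gaussian MLE over $\Theta$, computed as if $Y$ were clean. Let $\widehat L$ be the smallest $L\in\mathcal L$ such that
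$$
|\widehat H_L-\widehat H_{L'}|\le2\sqrt{L'\log N/N}\qquad\text{for all }L'\in\mathcal L,\ L'\ge L,
$$
and put $\widehat H_{\mathrm{ad}}=\widehat H_{\widehat L}$.

\begin{theorem}[Adaptation and efficiency]\label{thm:adapt}
With probability tending to one, uniformly over $\theta\in\Theta$, $\eps\le\eps_0$ and the indicated class,
$$
|\widehat H_{\mathrm{ad}}-H|\le C\sqrt{\log N}\times
\begin{cases}
r_N(H,\eps)&\text{on }\cP(\theta,\eps),\\
N^{-2H/(4H+1)}&\text{on }\Padd(\theta,\eps).
\end{cases}
$$
If $Y=X$ and $\theta$ is an interior point of $\Theta$, then $\widehat H_{\mathrm{ad}}$ equals the MLE with probability tending to one.
\end{theorem}

\begin{proof}
Take $L_*=L(H)$ in the first case and a power of two $L_*\asymp N^{1/(4H+1)}$ in the second. By \eqref{eq:fixed}, $\|\widehat H_L-H\|_4\le C\sqrt{L/N}$ for $L\ge L_*$. There are $O(\log N)$ candidates, so with probability at least $1-C/\log N$,
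$$
|\widehat H_L-H|\le\sqrt{L\log N/N}\qquad\text{for all }L\in\mathcal L,\ L\ge L_* .
$$
On this event $\widehat L\le L_*$, and hence $|\widehat H_{\mathrm{ad}}-H|\le3\sqrt{L_*\log N/N}$. On clean data the same bound holds for all $L\ge L_0$, by \eqref{eq:fixed} with $\eps=0$. It also holds for $L=1$ with probability tending to one, because the MLE has error $O_p(N^{-1/2})$ at interior points \citep{Dahlhaus1989,Lieberman2012}. Then $\widehat L=1$.
\end{proof}

\subsection{Heavy tails and misspecified calibration}

\citet{LEAF2026} observe that robust ordinates are biased when the shape of the coefficient distribution changes across levels. Our estimator obtains its robustness before forming coefficients. It can therefore use ordinary energies, whose expectations do not depend on that shape.

\begin{assumption}[Linear increments]\label{ass:linear}
The increments are $X_t-X_{t-1}=\sum_sa_{t-s}\xi_s$, where the $\xi_s$ are i.i.d.\ with mean zero, variance one and $\E|\xi_0|^\nu<\infty$ for some $\nu>2$. The transfer function $a(\lambda)=\sum_sa_se^{is\lambda}$ is continuously differentiable on the circle except at zero. For an interior point $\theta$ of $\Theta$,
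$$
|a(\lambda)|+|\lambda a'(\lambda)|=O(|\lambda|^{1/2-H}),\qquad
|a(\lambda)|^2=\gamma_\theta|\lambda|^{1-2H}\{1+O(|\lambda|^H)\}.
$$
\end{assumption}

This covers stationary invertible ARFIMA increments with $d=H-\frac12$, including those with $t_3$ innovations.

\begin{theorem}[Outliers and heavy tails together]\label{thm:linear}
Fix $\eps\in(0,\eps_0]$. Let $X$ satisfy Assumption~\ref{ass:linear}, let the flags be i.i.d.\ Bernoulli$(\eps)$ and independent of $X$, and let the flagged values be arbitrary. Then the estimator of Theorem~\ref{thm:upper}, still calibrated under fBm, satisfies
$$
\widehat H-H=O_p\bigl(N^{-H/(2H+1)}\bigr).
$$
\end{theorem}

%======================================================================
\section{Discussion}
\label{sec:disc}
%======================================================================

For the estimation of $H$, outliers at random times act like a perturbation of the entire path by about $\eps$ increment standard deviations. Cleaning limits their effect to this amount, and the lower bound shows that they can achieve it. Such a perturbation matters less at coarse scales, which explains both the absence of asymptotic bias and the dependence of the rate on $H$. Rough paths are the hardest, because their fluctuations outgrow the perturbation most slowly.

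Of the three costs described in the Introduction, the loss of accuracy under contamination is intrinsic, and \eqref{eq:rate} gives its size. Asymptotically, the loss of efficiency on clean data and the bias under heavy-tailed innovations can both be avoided.

The results have limits. We have not optimized the thresholds or the constants, and we make no claim about performance at a particular sample size. The proofs use the exponential rarity of long runs of flagged times, so they do not cover long bursts of outliers. They also do not cover jumps, which displace all later observations. Theorem~\ref{thm:add} leaves a logarithmic gap and treats only fixed $\eps$. Finally, we have not determined the exact price of adaptation in Theorem~\ref{thm:adapt}.

\appendix

\section{Proofs}

We use two standard inequalities for $p\ge2$. If $\zeta$ is a standard Gaussian vector and $F$ is locally Lipschitz and integrable, then $\|F(\zeta)-\E F(\zeta)\|_p\le C_p\|\,|\nabla F(\zeta)|\,\|_p$ \citep{Pisier1986}. If the $\xi_i$ are independent and centered, the Marcinkiewicz--Zygmund inequality gives $\|\sum_i\xi_i\|_p\le C_p(\sum_i\|\xi_i\|_p^2)^{1/2}$.

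\paragraph{Proof of Proposition~\ref{prop:energy}.}
In Steps 1 and 2, $Y=X+Ao$ is additive. We condition on $(A,o)$ and work on $\Omega$. The clean case is included by taking $A\equiv0$, for which $V_t=1$ and $\Omega$ always holds. Write $w_t=D_lT_t(Y)=D_lX_t+D_lR_t$. Lemma~\ref{lem:path}(i) gives $\|\one_\Omega w_t\|_p\le CL^H$ for every $p$. Sums over $i$ run over $\{-l,0,l\}$.

\emph{Step 1: fluctuations.} Represent $(X_1,\dots,X_N)$ as a linear image of a standard Gaussian vector. Then $\nabla\widehat E_l=2n^{-1}\sum_tw_t(\nabla D_lX_t+\nabla D_lR_t)$. The spectral density of $D_lX$ is $|1-e^{il\lambda}|^4f_\theta(\lambda)\le Cl^{2H+1}$. Its covariance matrix therefore has operator norm at most $CL^{2H+1}$, and that of $\eta=D_1X$ has operator norm at most $C$. Lemma~\ref{lem:path}(iii) and Young's convolution inequality give
$$
|\nabla\widehat E_l|\le\frac CnL^{H+1/2}\Bigl(\sum_tw_t^2\Bigr)^{1/2}
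+\frac Cn\sum_i\Bigl(\sum_tw_t^2U_{t+i}^2V_{t+i}^2\Bigr)^{1/2}.
$$
Apply the Gaussian inequality conditionally, followed by the inequalities of Minkowski and H\"older. This yields
\begin{equation}\label{eq:fluct}
\bigl\|\one_\Omega\{\widehat E_l-\E(\widehat E_l\mid A,o)\}\bigr\|_p\le CL^{2H}\sqrt{L/N}.
\end{equation}

\emph{Step 2: the conditional mean.} Let $\rho$ be the autocorrelation of the increments of $X$. Direct calculation gives
$$
\Cov(D_lX_t,\eta_s)=-\sigma^2\{\rho(s-t-l)-2\rho(s-t)+\rho(s-t+l)\},
$$
which is at most $4\sigma^2$ in absolute value. Gaussian integration by parts and Lemma~\ref{lem:path}(iii) show that $|\E(D_lX_t\,R_{t+i}\mid A,o)|\le CV_{t+i}$. By Lemma~\ref{lem:path}(i), $\E(R_{t+i}^2\mid A,o)\le CV_{t+i}^2$. Hence
$$
|\E(w_t^2\mid A,o)-s_l^2|\le C\sum_iV_{t+i}^2 .
$$
Taking $A\equiv0$ proves $|\mu_l-s_l^2|\le C$. Combining these bounds with \eqref{eq:fluct} proves the claim for $\Padd$.

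\emph{Step 3: arbitrary values.} By the clean case of \eqref{eq:fluct}, it remains to compare $\widehat E_l(Y)$ with $\widehat E_l(X)$. Put $u_t=T_t(Y)-T_t(X)$ and
$$
Q_t=\sum_{j\ge1}G_j^2\,\one_{F_{j,t}}+\sum_{k\in\mathbb Z}\frac{A_{t+k}}{(1+|k|)^2}.
$$
Considering the cases $j_t^A\ge1$ and $j_t^A=0$ shows that $V_t^2(1+d_t)^{-2}\le Q_t$. Lemma~\ref{lem:path}(ii) then gives $|u_t|+u_t^2\le CU_t^2Q_t$ on $\Omega$. Expanding the squares,
$$
\one_\Omega|\widehat E_l(Y)-\widehat E_l(X)|\le\frac Cn\sum_i\sum_{t\in\mathcal T}\alpha_{t,i}Q_{t+i},
\qquad\alpha_{t,i}=\{1+|D_lT_t(X)|\}U_{t+i}^2 .
$$
The weights $\alpha_{t,i}$ depend only on $X$, so they are independent of $Q$. They satisfy $\|\alpha_{t,i}\|_p\le CL^H$. By \eqref{eq:tails}, $\E Q_t\le C\eps$, and the mean of $Q$ contributes at most $C\eps L^H$ in $L^p$.

For the centered part, the events $F_{j,t}$ are independent along each residue class of $t$ modulo $2^{j+1}+1$. The Marcinkiewicz--Zygmund inequality, applied to each class conditionally on $X$, gives
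$$
\Bigl\|\frac1n\sum_t\alpha_{t,i}\{\one_{F_{j,t+i}}-P(F_{j,0})\}\Bigr\|_p\le C2^jP(F_{j,0})^{1/p}L^Hn^{-1/2}.
$$
By \eqref{eq:tails} these bounds are summable with weights $G_j^2$. The terms $A_{t+k}$ are treated in the same way, with summable weights $(1+|k|)^{-2}$. Therefore
$$
\bigl\|\one_\Omega\{\widehat E_l(Y)-\widehat E_l(X)\}\bigr\|_p\le CL^H(\eps+N^{-1/2}),
$$
which proves the claim for $\cP$.

\paragraph{Proof of Lemma~\ref{lem:ident}.}
Let $R_t=T_t(X)-X_t$ and $\zeta=D_lX_t/s_l$. Then $\mu_l=s_l^2(1+\varrho_l)$, where
$$
\varrho_l(\theta)=\frac{2\E(\zeta\,D_lR_t)}{s_l}+\frac{\E(D_lR_t)^2}{s_l^2}=O(l^{-H}).
$$
Construct all the processes $X^\theta$ from one white noise by the harmonizable representation. Its kernel is a smooth function of $\theta$ times $(e^{it\lambda}-1)|\lambda|^{-H-1/2}$, $\lambda\in\mathbb R$. Differentiating the kernel in $\theta$ gives $\|\eta_s^\theta-\eta_s^{\theta'}\|_4\le C|\theta-\theta'|$. After the substitution $\lambda\mapsto\lambda/l$, it also gives $\|\zeta^\theta-\zeta^{\theta'}\|_2\le C|\theta-\theta'|$ uniformly in $l$.

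Every process on the segment between $X^\theta$ and $X^{\theta'}$ has centered Gaussian increments of variance at most $\sigma_+^2$. The moment bounds for $U_t$ therefore hold along the segment. Integrating Lemma~\ref{lem:path}(iii) along it yields $\|R_t^\theta-R_t^{\theta'}\|_2\le C|\theta-\theta'|$. The functions $s_l^{-1}$ and $s_l^{-2}$ have Lipschitz constants at most $Cl^{-H_-}\log(2l)$. Hence
$$
|\varrho_l(\theta)-\varrho_l(\theta')|\le Cl^{-H_-}\log(2l)\,|\theta-\theta'| .
$$
This proves continuity, and $|\varrho_l|\le1/2$ for large $l$ proves positivity.

Put $x=\log s_L^2(\theta)-\log s_L^2(\theta')$ and $y=H-H'$. The formula for $s_L^2$ gives $|\theta-\theta'|\le C\log(2L)(|x|+|y|)$. The two differences $\log\mu_l(\theta)-\log\mu_l(\theta')$ thus equal $x$ and $x+y\log4$, each up to an error of at most $CL^{-H_-}\log^2(2L)(|x|+|y|)$. For $L\ge L_0$ with $L_0$ large, this error can be absorbed. Then $|x|+|y|$ is bounded by a constant times the larger absolute difference.

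\paragraph{Proof of Proposition~\ref{prop:couple}(i).}
Let $g=|1-e^{i\lambda}|^2f_1\asymp|\lambda|^{1-2H_1}$, and let $\Sigma$ be the covariance matrix of the $N$ increments under $P_1$. Let $\Sigma'$ be the corresponding matrix for a spectrum $f_1(1+h)$, and put $M=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. The total variation distance between the two Gaussian laws is at most $C\|M\|_{\mathrm{HS}}$. This follows from the formula for Gaussian relative entropy and Pinsker's inequality if $\|M\|_{\mathrm{HS}}\le1/2$, and is trivial otherwise.

Let $\phi_0,\dots,\phi_{N-1}$ be an orthonormal basis of the span of $1,e^{i\lambda},\dots,e^{i(N-1)\lambda}$ in $L^2(g\,d\lambda/2\pi)$. The matrix $M$ is unitarily equivalent to $(\langle h\phi_j,\phi_k\rangle)_{j,k}$. Bessel's inequality gives
$$
\|M\|_{\mathrm{HS}}^2\le\frac1{2\pi}\int h^2g\sum_k|\phi_k|^2 .
$$
The sum $\sum_k|\phi_k(\lambda)|^2$ is the maximum of $|\phi(\lambda)|^2$ over unit vectors $\phi$ in this span. Each such $\phi$ is reproduced by convolution with the Dirichlet kernel $\sum_{k<N}e^{ikx}$. By the Cauchy--Schwarz inequality, with distances measured on the circle,
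$$
\sum_k|\phi_k(\lambda)|^2\le C\int_{-\pi}^{\pi}\min(N^2,|\lambda-x|^{-2})\,|x|^{2H_1-1}dx\le CN(|\lambda|+N^{-1})^{2H_1-1}.
$$
The last step uses $|2H_1-1|<1$. Since $L\le N$, we obtain
\begin{equation}\label{eq:hs}
\|M\|_{\mathrm{HS}}^2\le CN\int_{-\pi}^{\pi}h(\lambda)^2\Bigl(1+\frac1{L|\lambda|}\Bigr)^{\max(2H_1-1,0)}d\lambda .
\end{equation}

Differentiating \eqref{eq:fu} gives $\partial_u\log f_u=-2\delta\{\log(L|\lambda|)+O(1)\}$, uniformly in $\lambda$. In particular $\log(f_0/f_1)\le1$ for large $N$, and
\begin{equation}\label{eq:ratio}
|f_0/f_1-1|\le C\delta\bigl\{1+|\log(L|\lambda|)|\bigr\}.
\end{equation}
For $P_*$ we have $h=(1-\chi^2)(f_0/f_1-1)$, which vanishes for $|\lambda|\ge2/L$. Substituting $x=L\lambda$ in \eqref{eq:hs} gives $\|M\|_{\mathrm{HS}}^2\le CN\delta^2/L$. For $P_0$ and $L=1$, take $h=f_0/f_1-1$ in \eqref{eq:hs}.

\paragraph{Proof of Proposition~\ref{prop:couple}(ii).}
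Put $q_u=(f_u-\tau^2)^{1/2}$ and $x_j=1+J-j$ for $0\le j\le J$.

\emph{Step 1: a localized expansion.} Define
$$
g_j^u(t)=\frac{2^{j/2}}{2\pi}\int_{-\pi}^{\pi}e^{it\lambda}\chi_j(\lambda)q_u(\lambda)\,d\lambda,
\qquad
a_t^u=\bigl(g_j^u(t-2^jk)\bigr)_{0\le j\le J,\ k\in\mathbb Z}.
$$
Let $\zeta=(\zeta_{jk})$ be i.i.d.\ standard normal, and let $S_t^u=\langle a_t^u,\zeta\rangle$. Because $\chi_j$ is supported in $|\lambda|\le\pi2^{-j}$, the numbers $g_j^u(t-2^jk)$, $k\in\mathbb Z$, are the Fourier coefficients of
$$
x\mapsto2^{-j/2}e^{it2^{-j}x}(\chi_jq_u)(2^{-j}x),\qquad x\in[-\pi,\pi].
$$
Parseval's identity shows that $S^u$ is stationary with spectral density $\chi^2q_u^2$.

On the support of $\chi_j$ we have $f_u\asymp2^{j(2H+1)}$ and $q_u^2\ge f_u/2$. For $r\le2$, termwise differentiation of \eqref{eq:fu} gives
$$
|\partial_\lambda^rf_u|\le C2^{j(2H+1+r)},\qquad|\partial_\lambda^r\partial_uf_u|\le C\delta x_j2^{j(2H+1+r)} .
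$$
In the second bound the terms $k\ne0$ contribute at most $C\delta(1+J)\le C\delta x_j(1+j)$. It follows that $|\partial_\lambda^r(q_1-q_0)|\le C\delta x_j2^{j(H+1/2+r)}$ on this support. Two integrations by parts give
\begin{equation}\label{eq:atom}
|g_j^1(t)-g_j^0(t)|\le C\delta x_j2^{jH}(1+2^{-j}|t|)^{-2}.
\end{equation}

Let $B$ be the block-diagonal operator whose $j$th block is the Fourier multiplier on $\ell^2(\mathbb Z)$ with symbol $(1-q_0/q_1)(2^{-j}x)$, restricted to $2^{-j}x\in\operatorname{supp}\chi_j$. The symbol is real and even, so $B$ is real and self-adjoint. Moreover $Ba_t^1=a_t^1-a_t^0$. The $j$th block has norm at most $C\delta x_j$, and hence $\|B\|\le1/2$ for large $N$.

\emph{Step 2: clipping the displacement.} Let $\mathcal I=\{(j,k):j\le J,\ |2^jk|\le2N\}$, let $e_{jk}$ be the coordinate vectors, and define
$$
e(\zeta)=\sum_{(j,k)\in\mathcal I}\soft_{x_j}(\zeta_{jk})\,e_{jk},\qquad\zeta'=\zeta-Be(\zeta).
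$$
Then
$$
\langle a_t^1,\zeta'\rangle=S_t^0+v_t,\qquad v_t=\langle a_t^1-a_t^0,\ \zeta-e(\zeta)\rangle .
$$
On $\mathcal I$ the coordinates of $\zeta-e(\zeta)$ are bounded by $x_j$. By \eqref{eq:atom} they contribute at most $C\delta\sum_jx_j^22^{jH}\le C\delta L^H$ to $|v_t|$. Outside $\mathcal I$ we have $2^{-j}|t-2^jk|\ge|k|/2$ for $0\le t\le N$. Those coordinates contribute, simultaneously for all such $t$, at most
$$
C\delta\sum_jx_j2^{jH}\sum_{|k|>2N2^{-j}}k^{-2}|\zeta_{jk}| ,
$$
whose mean is at most $C\delta L^H\cdot L/N$. By Markov's inequality, $\max_{0\le t\le N}|v_t|\le C\delta L^H$ with probability at least $1-CL/N$.

\emph{Step 3: the entropy cost.} The map $\Psi(\zeta)=-Be(\zeta)$ acts within the finite-dimensional span of the vectors $e_{jk}$ and $Be_{jk}$, $(j,k)\in\mathcal I$. The component of $\zeta$ orthogonal to this span is independent of the rest and is unchanged, so we may work in the span. There $\Psi$ is $\frac12$-Lipschitz, and $\mathrm{id}+\Psi$ is a bi-Lipschitz bijection. We use the finite-dimensional form of the change of variables of \citet{Ramer1974}: the Jacobian formula and Gaussian integration by parts show that the relative entropy of the law of $\zeta'$ with respect to that of $\zeta$ is
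$$
\E\Bigl\{\tfrac12|\Psi|^2+\operatorname{tr}\nabla\Psi-\log\det(I+\nabla\Psi)\Bigr\}
\le\tfrac12\E|\Psi|^2+\E\|\nabla\Psi\|_{\mathrm{HS}}^2 .
$$
The inequality follows from the power series of the logarithm, since $|\operatorname{tr}M^r|\le2^{2-r}\|M\|_{\mathrm{HS}}^2$ when $r\ge2$ and $\|M\|\le1/2$.

The variables $\soft_{x_j}(\zeta_{jk})$ are independent and centered. Their variances, and the probabilities $P(|\zeta_{jk}|>x_j)$, are at most $e^{-x_j^2/2}$. The relative entropy is therefore at most
$$
C\sum_{(j,k)\in\mathcal I}|Be_{jk}|^2e^{-x_j^2/2}\le C\delta^2\sum_{j\le J}N2^{-j}x_j^2e^{-x_j^2/2}\le CN\delta^2/L .
$$
By Pinsker's inequality, the laws of $(S_t^0+v_t)_{0\le t\le N}$ and $(S_t^1)_{0\le t\le N}$ are within $C\delta\sqrt{N/L}$ in total variation.

\emph{Step 4: assembly.} Let $\Xi$ be a centered Gaussian sequence with $\Xi_0=0$ and spectrum $(1-\chi^2)q_0^2$. Let $W_0,\dots,W_N$ be i.i.d.\ $N(0,\tau^2)$, with $\Xi$, $W$ and $\zeta$ independent. The sequence $\Xi_t+S_t^u-S_0^u+W_t-W_0$ has spectrum $f_0$ for $u=0$ and $f_*$ for $u=1$. The vectors
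$$
Z_t=\Xi_t+S_t^0-S_0^0-W_0,\qquad Z_t'=Z_t+v_t-v_0,\qquad1\le t\le N,
$$
have the required properties.

\paragraph{Proof of Theorem~\ref{thm:add}.}
For the upper bound, repeat the proof of Theorem~\ref{thm:upper} with $L(h)\asymp N^{1/(4h+1)}$ and the second line of \eqref{eq:fixed}.

For the lower bound use the construction of Section~\ref{sec:lower} with
$$
L\asymp\bigl(\sqrt N/\log^2N\bigr)^{2/(4H+1)},\qquad
\delta=c_0\sqrt{L/N}\asymp N^{-2H/(4H+1)}(\log N)^{-2/(4H+1)} .
$$
Let $v$ be a stationary Gaussian sequence with spectral density $f_0-f_*=\chi^2(f_0-f_1)\ge0$, and put $u_t=v_t-v_0$. If $X^*\sim P_*$ is independent of $v$, then $X^*+u\sim P_0$. By \eqref{eq:ratio}, $\Var v_t\le C\delta L^{2H}\le Cc_0/\log^2N$. With probability tending to one, therefore,
\begin{equation}\label{eq:usmall}
\max_{1\le t\le N}|u_t|\le C\sqrt{c_0/\log N}.
\end{equation}

We imitate the shift $u_t$ by matching Fourier transforms on a long interval, a device used for the estimation of a null distribution by \citet{CaiJin2010} and \citet{KotekalGao2024}. Let $\beta=\tau/(4\sqrt{\log N})$, and let $\pi_0$ be the Cauchy density with scale $\beta$. Take a real Schwartz function $\Lambda$ whose Fourier transform equals one on $[-1,1]$, and put $\Lambda_\beta=\beta^{-1}\Lambda(\cdot/\beta)$. Define
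$$
\pi_u(x)=\pi_0(x-u)+\frac{1-\eps}{\eps}\{\Lambda_\beta(x-u)-\Lambda_\beta(x)\}.
$$
For $|u|\le\beta$, the expression in braces has integral zero and absolute value at most $C|u|\beta^{-1}\pi_0(x-u)$. Thus $\pi_u$ is a probability density when $|u|\le c\eps\beta$. For small $c_0$, \eqref{eq:usmall} implies this condition at every $t$.

In the first experiment the path is $X^*+u$ and the additive outliers are i.i.d.\ with density $\pi_0$. In the second the path is $X^*$ and, given $v$, the outliers are independent with densities $\pi_{u_t}$; they are zero if \eqref{eq:usmall} fails. In each experiment the outliers are independent of the path and of the flags.

By Step 4 of the preceding proof, $X^*=Z^*+W$ with $W\sim N(0,\tau^2I_N)$ independent of $Z^*$. Condition on $Z^*$ and on a value of $v$ satisfying \eqref{eq:usmall}. In both experiments the observations are then independent. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density and $k=\varphi_\tau-\varphi_\tau*\Lambda_\beta$. The two conditional densities of $Y_t-Z_t^*$ differ by
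$$
(1-\eps)\{k(x-u_t)-k(x)\}.
$$
The Fourier transform $\widehat k(y)=e^{-\tau^2y^2/2}\{1-\widehat\Lambda(\beta y)\}$ vanishes for $|y|\le1/\beta$. Hence
$$
\int|k|\le C\Bigl(\int|\widehat k|^2+|\widehat k'|^2\Bigr)^{1/2}\le Ce^{-\tau^2/(4\beta^2)}=CN^{-4}.
$$
Summing over $t$ shows that the laws in the two experiments are at total variation distance $o(1)$. Finally, replace $X^*$ in the second experiment by an independent path with law $P_1$. By Proposition~\ref{prop:couple}(i) this changes the law by at most $Cc_0$. For small $c_0$ we have members of $\Padd(\theta_0,\eps)$ and $\Padd(\theta_1,\eps)$ at distance at most $1/2$, and we conclude as in Theorem~\ref{thm:minimax}.

\paragraph{Proof of Theorem~\ref{thm:linear}.}
Constants may now depend on the law of $X$.

\emph{Step 1: the cleaning error.} On $\Omega$, no level from $\min(j_t^A+1,K)$ to $K$ is flooded. At those levels write $\clip=\mathrm{id}-\soft$ and use \eqref{eq:median}, which does not require Gaussianity. This gives
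$$
|T_t(Y)-X_t|\le2^{j_t^A+2}\,\omega_{j_t^A+1,t}+2\kappa_{j_t^A}+\sum_{j\ge1}\soft_{\kappa_j}\bigl(2^{j+3}\omega_{j+1,t}\bigr).
$$
The increments belong to $L^\nu$ by the Marcinkiewicz--Zygmund inequality, so $\|\omega_{j,t}\|_\nu\le C2^j$. The first two terms are bounded in $L^2$ by the first line of \eqref{eq:tails} and the independence of $A$ and $X$. Since $\soft_\kappa(x)^2\le|x|^\nu\kappa^{2-\nu}$, the $j$th summand has $L^2$ norm at most $C2^{j\nu}\kappa_j^{1-\nu/2}$, which is summable. The triangle inequality now gives
\begin{equation}\label{eq:root}
\widehat E_l(Y)^{1/2}=\widetilde E_l^{1/2}+O_p(1),\qquad\widetilde E_l=\frac1n\sum_{t\in\mathcal T}(D_lX_t)^2 .
\end{equation}

\emph{Step 2: the uncontaminated energy.} Write $D_lX_t=\sum_k\beta_k\xi_{t-k}$. The transfer function of this filter is $\beta(\lambda)=(2\cos l\lambda-2)a(\lambda)/(1-e^{i\lambda})$. It satisfies
$$
|\beta(\lambda)|\le C\min(1,l|\lambda|)^2|\lambda|^{-H-1/2},\qquad
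|\beta'(\lambda)|\le Cl\min(1,l|\lambda|)\,|\lambda|^{-H-1/2}.
$$
Also $|a(\lambda)|^2/|1-e^{i\lambda}|^2=f_\theta(\lambda)+O(|\lambda|^{-H-1})$. Parseval's identity yields
$$
\sum_k\beta_k^2=s_l^2(\theta)+O(l^H),\quad
\sum_kk^2\beta_k^2\le Cl^{2H+2},\quad
\sum_k\Cov(D_lX_0,D_lX_k)^2\le Cl^{4H+1}.
$$
View $\widetilde E_l$ as a quadratic form in the innovations. Its off-diagonal part has mean zero and variance at most
$$
\frac2{n^2}\sum_{t,t'\in\mathcal T}\Cov(D_lX_t,D_lX_{t'})^2\le Cl^{4H+1}/n ,
$$
a bound that uses only second moments. Let $\zeta_N=n^{-1}\sum_{t\in\mathcal T}\xi_t^2$. The diagonal part differs from $\zeta_N\sum_k\beta_k^2$ by a variable with $L^1$ norm at most $2n^{-1}\sum_k|k|\beta_k^2\le Cl^{2H+1}/n$.

\emph{Step 3: conclusion.} The factor $\zeta_N$ is the same for $l=L$ and $l=2L$, and it tends to one in probability. Thus $\theta'=(H,\sigma\zeta_N^{1/2})$ belongs to $\Theta$ with probability tending to one. Step 2, \eqref{eq:root} and the bound $|\mu_l-s_l^2|\le C$ give, for both lags,
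$$
\widehat E_l(Y)/\mu_l(\theta')=1+O_p\bigl(\sqrt{L/N}+L^{-H}\bigr).
$$
Inequality \eqref{eq:invert} is deterministic and may be applied at $\theta'$. It shows that $\widehat H_L-H=O_p(\sqrt{L/N}+L^{-H})$ along any deterministic sequence of admissible scales. In particular $\widetilde H-H=o_p(1/\log N)$. With probability tending to one, $L(\widetilde H)$ is then one of a bounded number of deterministic scales of order $N^{1/(2H+1)}$, and each of them gives the stated rate.

\end{document}
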